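# THE AFFINE EQUIVARIANT RANK COVARIANCE MATRIX IN HIGH DIMENSION: A CLOSED-FORM EQUIVALENT AT NORMAL SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ollila, Croux and Oja (2004) obtained the limiting efficiency of the affine equivariant rank covariance matrix (RCM) in fixed dimension $k$. Each rank is an average over $\binom nk$ hyperplanes, and we ask what this average becomes when $k$ is large. For normal data, the rescaled and whitened RCM is the identity plus a nonnegative definite matrix whose trace is bounded in probability whenever $n-k\to\infty$. For normal scale mixtures whose scale has a finite inverse second moment, and $k/n\to\gamma\in(0,1)$, the ranks are shown to agree with an explicit weighted least squares formula, up to a common factor and a vanishing relative mean square error. The formula costs $O(nk^2)$ operations, and the result covers every multivariate $t$ distribution. The limiting spectrum of the rescaled RCM follows. For normal data in this regime, the associated scatter estimate has the correct determinant up to a factor of order one, and its largest eigenvalue obeys the Tracy–Widom law under sphericity.

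*Key words and phrases:* High dimension, leverage, multivariate rank, random matrix, scatter matrix.

## 1. Introduction

The multivariate ranks of Brown and Hettmansperger (1987) are gradients of the simplex volume criterion of Oja (1983). Their covariance matrix, the RCM, was developed by Visuri, Koivunen and Oja (2000) and Visuri et al. (2003). Ollila, Croux and Oja (2004), referred to below as OCO, derived its influence function and limiting variances at elliptical models. Their efficiency table ends at dimension $k=8$, and their simulations at $k=3$. Much larger problems cannot be evaluated exactly: with $n=200$ and $k=100$, one rank is an average of about $10^{59}$ terms. In this paper we ask what these averages are equal to when the dimension is large.

Earlier work treats the size of the sum as a computational problem. OCO average over random subsets; see also Fischer et al. (2020). Simplices can also be sampled approximately in proportion to their volumes in polynomial time (Anari et al. (2019)). Neither approach gives a formula or a limit distribution. High-dimensional spectra are known for Spearman's matrix (Bai and Zhou (2008)), the sample covariance matrix of elliptical data (El Karoui (2009)), Maronna's estimator (Couillet, Pascal and Silverstein (2015)) and Tyler's estimator (Zhang, Cheng and Singer (2016)). The RCM differs from these in that the order of its kernel, $2k+1$, grows with the dimension, and we know of no corresponding result for it. The closest probabilistic work is that of Paouris, Pivovarov and Zinn (2014), who compared the sum of the absolute maximal minors of a Gaussian matrix with the square root of its Gram determinant, for fixed $k$. Here we need a comparison of the gradients, with $k$ growing and with unequal row scales.

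Our main finding is that, at normal scale mixtures and for $k$ proportional to $n$, the ranks reduce to weighted least squares. The weights are $\{(1-h_i)/h_i\}^{1/2}$, where the $h_i$ are the ordinary leverages. The scales must have a finite inverse second moment, but no condition is placed on their upper tail. The result therefore holds at the Cauchy distribution, where the population RCM does not exist. The proof uses the fact that least squares is the shortest solution of linear equations which the ranks also satisfy. A second moment calculation for pairs of overlapping simplices shows that the ranks are hardly longer.

Section 2 relates the ranks to least squares. Section 3 gives a finite-sample bound at the normal model and its consequences for the scatter estimate. Scale mixtures are treated in Section 4, and Section 5 discusses the scope of the results. The main proofs are in the Appendix.

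## 2. Ranks and Least Squares

Let $x_1,\ldots,x_n\in\mathbb R^k$ be in general position, with $k\ge2$ and $n\ge k+3$. For a $(k+1)$-subset $I$ of the indices, let $V_I$ be the absolute determinant of the matrix with rows $(1,x_i^T)$, $i\in I$. Put $T=\sum_IV_I$. The *ranks* and the *RCM* are
$$R_i=\binom nk^{-1}\nabla_{x_i}T,\qquad \hat D=\operatorname{ave}\{R_iR_i^T\}.$$
This agrees with Section 6 of OCO, since a hyperplane through $x_i$ has sign zero at $x_i$. Write
$$\hat\tau=\frac{T}{n\binom nk},\qquad l_i=\nabla_{x_i}\log T=\frac{R_i}{n\hat\tau}.$$
The map $x\mapsto Bx+b$ multiplies $T$ by $|\det B|$. Hence it sends $l_i$ to $(B^{-1})^Tl_i$, and differentiation at the identity gives the familiar relations
$$\sum_il_i=0,\qquad \sum_il_ix_i^T=I_k.\tag{1}$$
The next lemma is the Gauss–Markov identity in this setting.

**Lemma 1.** *For positive weights $w_i$ and $x_0\in\mathbb R^k$, let $M_w=\sum_iw_i(x_i-x_0)(x_i-x_0)^T$ and $l_i^w=w_iM_w^{-1}(x_i-x_0)$. Then*
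$$\sum_iw_i^{-1}l_il_i^T=M_w^{-1}+\sum_iw_i^{-1}(l_i-l_i^w)(l_i-l_i^w)^T.$$

Indeed, by (1), both $\sum_iw_i^{-1}l_i(l_i^w)^T$ and $\sum_iw_i^{-1}l_i^w(l_i^w)^T$ equal $M_w^{-1}$.

Let $S=\operatorname{ave}\{(x_i-\bar x)(x_i-\bar x)^T\}$. With unit weights and $x_0=\bar x$, Lemma 1 gives
$$\hat D=\hat\tau^2S^{-1/2}(I_k+W)S^{-1/2},\tag{2}$$
where $W$ is nonnegative definite and
$$\operatorname{tr}W=\operatorname{ave}\big\|S^{1/2}R_i/\hat\tau-S^{-1/2}(x_i-\bar x)\big\|^2.$$
Thus $\operatorname{tr}W$ is an affine invariant measure of the nonlinearity of the ranks. It should be compared with $\operatorname{ave}\|S^{-1/2}(x_i-\bar x)\|^2=k$.

The vectors $l_i$ are averages of $\nabla_{x_i}\log V_I$ with weights $V_I$. By Jacobi's classical formula, weighted least squares with an intercept is the same average with weights $V_I^2\prod_{i\in I}w_i$; see Dereziński and Warmuth (2018). The two averages cannot be compared term by term, because even for normal data the variance of $\log V_I$ tends to infinity with $k$.

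## 3. The Normal Case

**Theorem 1.** *For a random sample from a nonsingular $N_k(\mu,\Sigma)$, with $k\ge2$, $n\ge k+3$ and $t>0$,*
$$P(\operatorname{tr}W>t)\le\frac{12}{t}+\frac{24}{n-k-2}.$$

So the relative squared distance between the rescaled ranks and the linear scores is $O_p(1/k)$ whenever $n-k\to\infty$, whatever the ratio of $n$ to $k$.

OCO turn the RCM into the scatter estimate $\hat C=(k\det\hat D/c_G^2)^{1/(k-1)}\hat D^{-1}$. By their Lemma 2, the constant for the normal model is
$$c_G^2=\frac{k\,\delta_k^2F_k}{k+1},\qquad \delta_k=\frac{2^{k/2}\Gamma(\frac{k+1}2)}{\sqrt\pi},\qquad F_k={}_2F_1\Big(\frac12,\frac12;\frac{k+2}2;\frac{k^2}{(k+1)^2}\Big).\tag{3}$$
Here $1\le F_k\le{}_2F_1(\frac12,\frac12;2;1)=4/\pi$. Let $\lambda_1$ denote the largest eigenvalue, and put $\sigma(\gamma)=e(1-\gamma)^{(1-\gamma)/\gamma}$.

**Corollary 1.** *Let the data be normal, with any nonsingular $\Sigma$, and let $k/n\to\gamma\in(0,1)$. Then*

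(i) *$\hat C=sS^{1/2}(I_k+W)^{-1}S^{1/2}$, where $s=\sigma(k/n)\{1+O_p(1/k)\}$;*

(ii) *$\log\det\hat C=\log\det\Sigma+O_p(1)$;*

(iii) *$\lambda_1(\hat C)=\sigma(k/n)\lambda_1(S)\{1+O_p(1/k)\}$.*

In contrast with (ii), $\log\det S$ has a bias of order $k$. The estimate $\hat C$ inflates $S$ by just the factor that removes this bias to leading order, although its constant was chosen for fixed dimension. At $\gamma=1/2$ the factor is $e/2$.

The error in (iii) is smaller than the scale $n^{-2/3}$ on which $\lambda_1(S)$ fluctuates when $\Sigma=I_k$. In that case $\lambda_1(\hat C)/\sigma(k/n)$ has the Tracy–Widom limit of Johnstone (2001), with the same centering and scaling as $\lambda_1(S)$. Likewise, a single large eigenvalue of $\Sigma$ becomes visible at the same threshold as for $S$ (Baik and Silverstein (2006)).

## 4. Scale Mixtures of Normal Distributions

Now let
$$x_i=\mu+a_i\Sigma^{1/2}z_i,\qquad z_i\sim N_k(0,I_k),\qquad a_i\sim H,\tag{4}$$
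with all the $z_i$ and $a_i$ independent. The distribution $H$ on $(0,\infty)$ is fixed, while $\mu$ and the nonsingular $\Sigma$ may depend on $k$. For the $t$ distribution with any $\nu>0$ degrees of freedom, $a_i^{-2}\sim\chi^2_\nu/\nu$.

Define leverages and weights by
$$h_i=\frac{1+(x_i-\bar x)^TS^{-1}(x_i-\bar x)}n,\qquad w_i=\Big(\frac{1-h_i}{h_i}\Big)^{1/2}.$$
Let $\bar x_w=\sum w_ix_i/\sum w_i$ and $S_p=\operatorname{ave}\{w_i^p(x_i-\bar x_w)(x_i-\bar x_w)^T\}$, and set
$$\tilde R_i=w_iS_1^{-1}(x_i-\bar x_w),\qquad \tilde D=\operatorname{ave}\{\tilde R_i\tilde R_i^T\}=S_1^{-1}S_2S_1^{-1}.\tag{5}$$
These statistics transform in the same way as $R_i/\hat\tau$ and $\hat D/\hat\tau^2$. They require $O(nk^2)$ operations, no iteration and no knowledge of $H$. Below, $\|\cdot\|_*$ is the sum of the singular values.

**Theorem 2.** *Assume* (4) *with $\int a^{-2}dH(a)<\infty$, and let $k/n\to\gamma\in(0,1)$. Then*
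$$\frac1k\operatorname{ave}\big\|\Sigma^{1/2}(R_i/\hat\tau-\tilde R_i)\big\|^2\to_p0,\qquad \frac1k\big\|\Sigma^{1/2}(\hat D/\hat\tau^2-\tilde D)\Sigma^{1/2}\big\|_*\to_p0.$$
*Moreover, $k^{-1}\operatorname{ave}\|\Sigma^{1/2}R_i/\hat\tau\|^2$ lies between two positive constants with probability tending to one.*

The last assertion shows that the errors also vanish in relative terms. To describe the spectrum, for $x>0$ let $\psi(x)$ be the positive root of
$$\int\frac{dH(a)}{1-\gamma+\gamma(a+x)\psi(x)}=1.\tag{6}$$

**Corollary 2.** *Under the assumptions of Theorem 2, there is a unique distribution $H_\gamma$ on $[0,\infty)$ with $\psi(x)=\int(t+x)^{-1}dH_\gamma(t)$. The empirical eigenvalue distribution of $\hat\tau^2\Sigma^{-1/2}\hat D^{-1}\Sigma^{-1/2}$ converges weakly, in probability, to the generalized Marchenko–Pastur law whose Stieltjes transform $m$ satisfies*
$$m(\zeta)=\int\frac{dH_\gamma(t)}{t^2\{1-\gamma-\gamma\zeta m(\zeta)\}-\zeta},\qquad\operatorname{Im}\zeta>0.\tag{7}$$

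The proof gives a simple description of this limit. Let $A=\operatorname{diag}(a_i)$, and let $U$ be a uniformly distributed $n\times k$ matrix with orthonormal columns. The inverse RCM has the limiting spectrum of a Wishart matrix with population covariance $(U^TAU)^2$, and $H_\gamma$ is the free compression of $H$ (Nica and Speicher (1996)). For the sample covariance matrix the corresponding population covariance is $U^TA^2U$, and for Tyler's estimator it is $I_k$. The RCM thus averages the scales before squaring them. This is the high-dimensional counterpart of the approximately linear influence function found by OCO.

## 5. Final Comments

Formula (5) approximates the RCM up to the scalar $\hat\tau^2$, which it does not supply. Correlations, eigenvectors and regression coefficients do not depend on this scalar.

Theorem 2 controls an average over directions. We have not proved convergence in operator norm, a rate of convergence, or a result on extreme eigenvalues for nonnormal data. The case $k/n\to0$ is covered only at the normal model, by Theorem 1. Elliptical distributions other than normal scale mixtures are not treated, since the calculation in Lemma 2 uses conditional normality.

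## Appendix

### A.1. Moments of Two Overlapping Simplices

Fix $a_1,\ldots,a_n>0$, and let $x_i=a_iz_i$ and $b_i=1/a_i$. Let $Z$ have rows $z_i^T$. Write $\partial_i$ for the gradient in $z_i$, and $\partial$ for the gradient in $Z$. Put $a_I=\prod_{i\in I}a_i$, and let $b_I\in\mathbb R^n$ have entries $b_i$ on $I$ and zero elsewhere.

**Lemma 2.** *Let $|I|=|J|=k+1$, $K=I\cap J$, $d=|I\setminus J|$, $d^*=\max(d,1)$ and $\phi=E(V_IV_J)/(EV_I\,EV_J)$.*

(a) *$EV_I=\delta_ka_I\|b_I\|$. Also $(ET^4)^{1/4}\le nET$ and $(E\|\partial T\|^4)^{1/4}\le n^2ET$.*

(b) *$1\le\phi\le(k+1)/d^*$, and $E\langle\partial_iV_I,\partial_iV_J\rangle\le E(V_IV_J)/d^*$ for $i\in K$.*

(c) *If all $a_i=1$, then $\phi=\phi_d$ depends on the pair only through $d$, and $d\phi_{d-1}\le(d+2)\phi_d$ for $d\ge1$. Moreover,*
$$\sum_{i\in K}E\langle\partial_iV_I,\partial_iV_J\rangle\le\frac{|K|}{d+1}E(V_IV_J).$$

**Proof of Lemma 2.** Let $m_j=E\chi_j$ and $r_j=j/m_j^2$. Then $\delta_k=m_1\cdots m_k$ and $m_jm_{j+1}=j$, so
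$$r_jr_{j+1}=(j+1)/j,\qquad 1\le r_j\le(j+1)/j.\tag{8}$$
Let $N_I$ be the space of vectors supported on $I$ and orthogonal to $b_I$. Factoring $a_i$ out of each row shows that, for any orthonormal basis $c_1,\ldots,c_k$ of $N_I$,
$$V_I=a_I\|b_I\|\,|\det(Z^Tc_1,\ldots,Z^Tc_k)|.\tag{9}$$
The absolute determinant is distributed as a product $\chi_1\cdots\chi_k$ of independent variables. This gives $EV_I$ and
$$EV_I^4/(EV_I)^4=\prod_{j\le k}r_j^2(j+2)/j\le n^4.$$
The gradient of the determinant in any one column has norm distributed as $\chi_2\cdots\chi_k$, so $E\|\partial V_I\|^4\le k^2EV_I^4$. Minkowski's inequality completes (a).

Suppose $1\le d\le k$. Form a basis of $N_I$ from an orthonormal basis $c_1,\ldots,c_{k-d}$ of $N_K$, an orthonormal basis of $N_{I\setminus K}$, and
$$c_I=\frac1{\|b_I\|}\Big(\frac{\|b_{I\setminus K}\|}{\|b_K\|}b_K-\frac{\|b_K\|}{\|b_{I\setminus K}\|}b_{I\setminus K}\Big).$$
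Do the same for $J$. The two determinants in (9) then share the columns $u_j=Z^Tc_j$, $j\le k-d$. They have one pair of columns $y=Z^Tc_I$, $y'=Z^Tc_J$ with coordinatewise correlation
$$\rho=\frac{\|b_{I\setminus K}\|\,\|b_{J\setminus K}\|}{\|b_I\|\,\|b_J\|}.$$
Each has $d-1$ further columns. These are independent of all the others and do not involve $z_i$, $i\in K$. Integrating them out replaces $V_I$ by a constant multiple of
$$v=\operatorname{vol}(u_1,\ldots,u_{k-d})\,\|\Pi y\|,$$
where $\Pi$ projects onto the $d$-dimensional orthogonal complement of the $u_j$. For $i\in K$, it replaces $\partial_iV_I$ by the same multiple of $\partial_iv$. Define $v'$ similarly from $y'$.

Let $g(\rho)=E\|\xi\|\|\xi'\|$, for standard normal $d$-vectors with coordinatewise correlation $\rho$. Then
$$\phi=\frac{g(\rho)}{m_d^2}\,r_{d+1}\cdots r_k.$$
By the Hermite expansion, $g$ is a power series in $\rho^2$ with nonnegative coefficients, and $g'(\rho)=E\cos\angle(\xi,\xi')$. Also $g(0)=m_d^2$, $g(1)=d$ and $g'(1)=1$. Hence $g'(\rho)\le\rho$ and $g(\rho)\ge d-(1-\rho^2)/2\ge\rho d$. Therefore
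$$r_{d+1}\cdots r_k\le\phi\le r_d\cdots r_k,\qquad 0\le\eta:=\rho g'(\rho)/g(\rho)\le\rho/d.\tag{10}$$
For $d=0$ we have $\phi=r_1\cdots r_k$, and for $d=k+1$ we have $\phi=1$. With (8), this gives the bounds on $\phi$ in (b).

For equal scales, $\rho=d/(k+1)$. We then obtain $\phi_{d-1}/\phi_d\le r_{d-1}r_d=d/(d-1)$ for $d\ge2$, and $\phi_0/\phi_1\le r_1\le2$. This proves the first claim of (c).

Now fix $i\in K$ and put $\omega_i=b_i^2/\|b_K\|^2$. Choose the basis of $N_K$ so that only $c_1$ can have a nonzero $i$th entry. Then $c_1(i)^2=1-\omega_i$, $c_I(i)c_J(i)=\rho\omega_i$ and
$$\partial_iv=c_1(i)\nabla_{u_1}v+c_I(i)\nabla_yv.$$
If $d=k$, the first term is absent and $\omega_i=1$. The mixed terms in $E\langle\partial_iv,\partial_iv'\rangle$ vanish by the symmetry $u_1\mapsto-u_1$. Further, $E\langle\nabla_yv,\nabla_{y'}v'\rangle=E(vv')g'(\rho)/g(\rho)$.

For the remaining term, condition on $u_2,\ldots,u_{k-d}$ and project onto their orthogonal complement, which has dimension $d+1$. In that space, with $e=u_1/\|u_1\|$,
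$$\nabla_{u_1}\big(\|u_1\|\|\Pi y\|\big)=\|\Pi y\|e-(e^Ty)\Pi y/\|\Pi y\|.$$
The expected inner product of this vector with its analogue for $y'$ is $g+\rho g'$, whereas $E(\|u_1\|^2\|\Pi y\|\|\Pi y'\|)=(d+1)g$. Altogether,
$$E\langle\partial_iV_I,\partial_iV_J\rangle=E(V_IV_J)\Big\{(1-\omega_i)\frac{1+\eta}{d+1}+\omega_i\eta\Big\}.\tag{11}$$
For $d=0$, (11) holds with $\eta=0$, directly from (9). By (10), the expression in braces is at most $1/d^*$, which proves (b).

The sum of that expression over $i\in K$ is $\{|K|-1+(k+1)\eta\}/(d+1)$. For equal scales $\eta\le1/(k+1)$, and (c) follows, the case of empty $K$ being trivial. ∎

### A.2. Proofs for the Normal Case

**Proof of Theorem 1.** Write the centered data matrix as $U(nS)^{1/2}$. For any $\Sigma$, the frame $U$ is uniform among orthonormal $k$-frames orthogonal to $(1,\ldots,1)^T$, and is independent of $S$. By equivariance, $W$ and $Y=T/\det(nS)^{1/2}$ are functions of $U$. Paouris, Pivovarov and Zinn (2014) use the same factorization without centering.

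We may take $\mu=0$ and $\Sigma=I_k$. The Wishart identities
$$E\{\det(nS)(nS)^{-1}\}=\frac{E\det(nS)}{n-k}I_k,\qquad E(nS)^{-1}=\frac{I_k}{n-k-2}$$
will be used. By (2), $\|\partial T\|^2=T^2\operatorname{tr}\{(nS)^{-1}(I_k+W)\}$. Hence
$$\frac{E\|\partial T\|^2}{ET^2}=\frac{k+\bar w}{n-k},\qquad \bar w=\frac{E(Y^2\operatorname{tr}W)}{EY^2}.\tag{12}$$
On the other hand, Lemma 2(c) gives
$$\begin{aligned}\frac{E\|\partial T\|^2}{(EV_I)^2}&\le\sum_{I,J}\frac{|I\cap J|}{d+1}\phi_d=\sum_{|I'|=k}\sum_J\phi_{|I'\setminus J|}\\&=\frac1{n-k}\sum_{I,J}\{(k+1-d)\phi_d+d\phi_{d-1}\}\le\frac{k+3}{n-k}\sum_{I,J}\phi_d.\end{aligned}$$
For the first equality, delete an element of $I\cap J$ from $I$. A pair $(I',J)$ arises in $|J\setminus I'|=d+1$ ways. For the second, delete an arbitrary element of $I$, and note that each $I'$ lies in $n-k$ sets $I$. Since $\sum_{I,J}\phi_d=ET^2/(EV_I)^2$, comparison with (12) yields $\bar w\le3$.

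The function $Y$ is bounded, and absolutely continuous on almost every line parallel to an axis. The $i$th block of $\partial\log Y$ is $l_i-(nS)^{-1}(x_i-\bar x)$. The Gaussian Poincaré inequality, $\operatorname{Var}f\le E\|\partial f\|^2$, therefore gives
$$\operatorname{Var}Y\le E\big[Y^2\operatorname{tr}\{(nS)^{-1}W\}\big]\le\frac{3EY^2}{n-k-2}.\tag{13}$$
Put $\bar Y=Y/(EY^2)^{1/2}$. Then $E(\bar Y-1)^2=2(1-E\bar Y)\le2\operatorname{Var}\bar Y$, so $P(\bar Y<1/2)\le24/(n-k-2)$. Finally, $P(\operatorname{tr}W>t,\ \bar Y\ge1/2)\le4\bar w/t\le12/t$. ∎

**Proof of Corollary 1.** Put $\tau=\delta_k/\sqrt{k+1}$. By (2) and (3), the representation in (i) holds with
$$s^{k-1}=\frac{\hat\tau^2\det(I_k+W)}{\tau^2F_k\det S}.$$
This is affine invariant, so for (i) and (ii) we may take $\Sigma=I_k$. Lemma 2(a) gives $E\hat\tau=(1-k/n)\tau$. Since $Y$ and $S$ are independent,
$$s^{k-1}=\frac{(1-k/n)^2(Y/EY)^2\det(I_k+W)}{F_k\,(E\sqrt{\det S})^2}.$$
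Here $Y/EY\to_p1$ by (13), and $0\le\log\det(I_k+W)\le\operatorname{tr}W=O_p(1)$.

The determinant of $S$ is a product of independent variables $\chi_j^2/n$, $n-k\le j\le n-1$. Both $\log m_j^2$ and $E\log\chi_j^2$ equal $\log j+O(1/j)$, and $\operatorname{Var}\log\chi_j^2=O(1/j)$. Comparison with an integral gives $\sum_j\log(j/n)=-k\log\sigma(k/n)+O(1)$. Thus
$$(k-1)\log s=k\log\sigma(k/n)+O_p(1),\qquad \log\det S=-k\log\sigma(k/n)+O_p(1),$$
which proves (i) and (ii).

For general $\Sigma$, let $v$ be a leading unit eigenvector of $S$. Then
$$s\lambda_1(S)(1-v^TWv)\le v^T\hat Cv\le\lambda_1(\hat C)\le s\lambda_1(S).$$
The matrix $W$ is independent of $v$, and its distribution is orthogonally invariant. So $E(v^TWv\mid\operatorname{tr}W)=\operatorname{tr}W/k$, and (iii) follows from Theorem 1. ∎

### A.3. Proofs and Additional Lemmas for Scale Mixtures

By equivariance, take $\mu=0$ and $\Sigma=I_k$. We condition on the sequence $a_1,a_2,\ldots$. Almost surely its empirical distribution tends to $H$, and $n^{-1}\sum_{i\le n}b_i^2$ has a finite limit, which implies $\max_{i\le n}b_i=o(\sqrt n)$. It suffices to prove the results for each such sequence. The positive constants $c,C$ do not depend on $n$ or $i$, and $n$ is taken large.

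Define $\theta>0$ by $\int\theta a(1+\theta a)^{-1}dH(a)=\gamma$, and put $\bar T=T/(ET^2)^{1/2}$.

**Lemma 3.** *We have $E\bar T\ge c$,*
$$\limsup E\Big(\bar T^2\sum_ia_i\|l_i\|^2\Big)\le\theta,\qquad\text{and}\qquad(1+a_i)^2E(\bar T^2\|l_i\|^2)\le C/n.$$

**Proof of Lemma 3.** Draw $I$ and $J$ independently, each with probabilities proportional to $EV_I$, and denote this law by $P_s$. Since $\partial_iT=a_iTl_i$, Lemma 2(b) gives
$$\frac{ET^2}{(ET)^2}=E_s\phi,\qquad a_i^2E(\bar T^2\|l_i\|^2)\le\frac{E_s(\phi\,1_{\{i\in K\}}/d^*)}{E_s\phi}.\tag{14}$$

We compare $P_s$ with Poisson sampling, as in Hájek (1964). Put $\pi_i=\theta_na_i/(1+\theta_na_i)$, where $\theta_n$ is chosen so that $\sum\pi_i=k+1$. Then $\theta_n\to\theta$. Under $P^*$, each index $i$ enters each of $I$ and $J$ independently with probability $\pi_i$.

If a sum of independent indicators has an integer mean, then that mean is a mode (Darroch (1964)). Writing $e_j$ for the elementary symmetric polynomials of the $a_i$, we get
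$$P^*(|I|=k+1)\ge1/(n+1),\qquad e_k\le\theta_ne_{k+1}.$$
Every $(k+1)$-set contains at least $cn$ indices with $b_i\ge c$, so $cn\le\|b_I\|^2\le Cn$. By Lemma 2(a), $P_s(I)\le Ca_I/e_{k+1}$. It follows that $P_s\le Cn^2P^*$ for the pair, and that $P_s(i\in I)\le C\min(a_i,1)$.

Under $P^*$, the variable $d=|I\setminus J|$ has mean $n\kappa_n=\sum\pi_i(1-\pi_i)$, where $\kappa_n\to\kappa>0$. The variable $\sum_{i\in K}b_i$ has mean
$$\sum_ib_i\pi_i^2=\theta_nn\kappa_n.$$
Since $\sum b_i^2\le Cn$, Hoeffding's inequality shows that, for each $\varepsilon>0$,
$$d\ge\kappa n/2\qquad\text{and}\qquad\sum_{i\in K}b_i\le(\theta+\varepsilon)d$$
outside an event of exponentially small $P^*$-probability. The same then holds under $P_s$.

Off this event $\phi\le C$, and always $1\le\phi\le n$ and $\sum b_i\le Cn$. Hence $E_s\phi\le C$, which is the first claim. Multiplying the inequality in (14) by $b_i$ and summing gives the second.

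Finally, $P^*(i\in K,\ d<\kappa n/2)\le\pi_i^2e^{-cn}$. The right side of the inequality in (14) is therefore at most
$$(C/n)P_s(i\in I)^2+Cn^3\pi_i^2e^{-cn}\le(C/n)\min(a_i,1)^2,$$
and the third claim follows. ∎

The next lemma is a standard leave-one-out argument. We include it because the weights need have no moments.

**Lemma 4.** *Let $\alpha_i>0$ be constants whose empirical distribution tends to a distribution $H'$ on $(0,\infty)$. Let $\theta'$ solve $\int\theta'\alpha(1+\theta'\alpha)^{-1}dH'(\alpha)=\gamma$. Put $M=\sum_j\alpha_jz_jz_j^T$, $M_{-i}=M-\alpha_iz_iz_i^T$ and $q_i=z_i^TM_{-i}^{-1}z_i$. For each $\varepsilon>0$, outside an event of exponentially small probability, the following hold for all $i$:*
$$\|Z\|_{\rm op}\le C\sqrt n,\qquad M_{-i}\succeq cnI_k,\qquad|q_i-\theta'|\le\varepsilon,\qquad|\operatorname{tr}M^{-1}-\theta'|\le\varepsilon.$$

**Proof of Lemma 4.** The singular values of an $N\times k$ standard normal matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). Apply this to $Z$, and to the rows $j\ne i$ with $\alpha_j>\alpha_0$, where $\alpha_0>0$ satisfies $H'(\alpha_0,\infty)>\gamma$. This gives the first two bounds.

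Conditionally on $M_{-i}\succeq cnI_k$, Bernstein's inequality for weighted $\chi^2$ sums gives $|q_i-\operatorname{tr}M_{-i}^{-1}|\le\varepsilon$, except with exponentially small probability. Also $0\le\operatorname{tr}M_{-i}^{-1}-\operatorname{tr}M^{-1}\le\|M_{-i}^{-1}\|_{\rm op}\le C/n$. So every $q_i$ is within $2\varepsilon$ of $\operatorname{tr}M^{-1}$. By the Sherman–Morrison formula,
$$k=\sum_i\alpha_iz_i^TM^{-1}z_i=\sum_i\frac{\alpha_iq_i}{1+\alpha_iq_i}.$$
Monotonicity in the $q_i$ now forces $|\operatorname{tr}M^{-1}-\theta'|\le3\varepsilon$ for large $n$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

**Proof of Theorem 2.** Let $M=\sum a_iz_iz_i^T$ and $l_i^0=M^{-1}z_i$. These are the quantities of Lemma 1 for the weights $b_i$ and $x_0=0$.

*Step 1: comparison under the weight $\bar T^2$.* By Lemma 1,
$$\Delta:=\sum_ia_i\|l_i-l_i^0\|^2=\sum_ia_i\|l_i\|^2-\operatorname{tr}M^{-1}.\tag{15}$$
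By Lemma 2(a) and the Cauchy–Schwarz inequality, the integrals of $\bar T^2$ and $\|\partial\bar T\|^2$ over an exponentially unlikely event tend to zero. Lemma 4 with $\alpha_i=a_i$ thus gives $\liminf E(\bar T^2\operatorname{tr}M^{-1})\ge\theta$. With Lemma 3, this proves $E(\bar T^2\Delta)\to0$.

Let $\mathcal G$ be the event on which the bounds of Lemma 4 hold with $\varepsilon=\theta/2$. Since $l_i^0=M_{-i}^{-1}z_i/(1+a_iq_i)$ and $z_i^Tl_i^0=q_i/(1+a_iq_i)$, on $\mathcal G$ we have
$$c/n\le(1+a_i)^2\|l_i^0\|^2\le C/n.\tag{16}$$
Put $\Delta'=\sum_i(1+a_i)^2\|l_i-l_i^0\|^2$. For $r>1$, the terms with $1/r\le a_i\le r$ sum to at most $4r\Delta$. By (16) and Lemma 3, each other term contributes at most $C/n$ to $E(\bar T^2\Delta';\mathcal G)$. Letting $n$ and then $r$ tend to infinity gives
$$E(\bar T^2\Delta';\mathcal G)\to0.\tag{17}$$

*Step 2: removal of the weight.* For $\delta>0$, let $f=\log\max(\bar T,\delta)$. Then $\|\partial f\|^2=1_{\{\bar T>\delta\}}\sum_ia_i^2\|l_i\|^2$ almost everywhere. On $\mathcal G$ this is at most $C+2\delta^{-2}\bar T^2\Delta'$, by (16). Off $\mathcal G$ it is at most $\delta^{-2}\|\partial\bar T\|^2$. The Poincaré inequality and (17) give $\limsup\operatorname{Var}f\le C$, with $C$ independent of $\delta$.

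Since $E\bar T\ge c$ and $E\bar T^2=1$, the Paley–Zygmund inequality gives $P(\bar T\ge c_0)\ge c_0$ for some $c_0>0$. Comparing $f$ with an independent copy, for $\delta<c_0$,
$$\operatorname{Var}f\ge c_0P(\bar T\le\delta)\log^2(c_0/\delta).$$
Hence $\lim_{\delta\downarrow0}\limsup_nP(\bar T\le\delta)=0$, and (17) yields
$$\Delta\le\Delta'\to_p0.\tag{18}$$
By (16) and (18), $\sum_i\|l_i\|^2$ lies between two positive constants with probability tending to one. Since $R_i/\hat\tau=nl_i$, this is the last assertion of the theorem.

*Step 3: the leverages recover the scales.* Let $\beta_i$ minimize $\sum_{j\ne i}(1-\beta^Tx_j)^2$, and call the minimum $s_i$. The leave-one-out formula for leverages and partitioned inversion give
$$\frac{h_i}{1-h_i}=a_i^2\Big\{q_i'+\frac{(b_i-\beta_i^Tz_i)^2}{s_i}\Big\},\tag{19}$$
where $q_i'$ is the quadratic form of Lemma 4 for $\alpha_j=a_j^2$. The $q_i'$ tend uniformly in probability to a positive constant.

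Since $\sum_{j\ne i}(\beta_i^Tx_j)^2\le n$, Lemma 4 gives $\max_i\|\beta_i\|\le C$ with probability tending to one. As $\beta_i$ is independent of $z_i$, it follows that $\max_i(\beta_i^Tz_i)^2=O_p(\log n)$.

Choose $r$ such that $\mathcal J=\{j:1/r\le a_j\le r\}$ has at least $\gamma'n$ elements, for some $\gamma'>\gamma$. Then
$$s_i\ge r^{-2}\min_\beta\sum_{j\in\mathcal J\setminus\{i\}}(b_j-\beta^Tz_j)^2.$$
The minimum is the squared distance from a fixed vector to a uniformly random $k$-dimensional subspace. It equals $\|b_{\mathcal J\setminus\{i\}}\|^2$ times a beta variable with parameters $(|\mathcal J\setminus\{i\}|-k)/2$ and $k/2$. So $\min_is_i\ge cn$, except with exponentially small probability.

As $\max b_i^2=o(n)$, the second term in braces in (19) vanishes uniformly in probability. A common factor in the weights does not affect (5). We may therefore rescale them so that
$$\max_i|a_iw_i-1|\to_p0.\tag{20}$$

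*Step 4: conclusion.* Use Lemma 1 with these weights and $x_0=\bar x_w$, so that $l_i^w=\tilde R_i/n$. By (20), $M_w\preceq\sum w_ix_ix_i^T\preceq\{1+o_p(1)\}M$. Then (15) and (18) give
$$\sum_iw_i^{-1}\|l_i-l_i^w\|^2\le\{1+o_p(1)\}(\operatorname{tr}M^{-1}+\Delta)-\{1-o_p(1)\}\operatorname{tr}M^{-1}\to_p0.$$
Thus $\sum_{a_i\ge\varepsilon}\|l_i-l_i^w\|^2\to_p0$ for every $\varepsilon>0$.

It remains to treat the small scales. With probability tending to one, for all $v\in\mathbb R^k$,
$$v^TM_wv\ge c\min_{t\in\mathbb R}\sum_{j\in\mathcal J}(v^Tz_j-tb_j)^2\ge cn\|v\|^2,$$
since the minimum is a Wishart form with $|\mathcal J|-1$ degrees of freedom. With probability tending to one we also have $\|\bar x_w\|\le2\sqrt n\|Z\|_{\rm op}/\sum w_i\le C$. Hence
$$\|l_i^w\|\le(C/n)(\|z_i\|+b_i)\le C/\sqrt n.$$
By (16) and (18), the indices with $a_i<\varepsilon$ contribute at most $CH(0,\varepsilon]+o_p(1)$. Letting $\varepsilon\downarrow0$ gives $\sum_i\|l_i-l_i^w\|^2\to_p0$, which is the first assertion.

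Let $L$ and $L_w$ have rows $l_i^T$ and $(l_i^w)^T$. Then $\hat D/\hat\tau^2=nL^TL$ and $\tilde D=nL_w^TL_w$. The second assertion follows from
$$\|L^TL-L_w^TL_w\|_*\le\|L-L_w\|_F(\|L\|_F+\|L_w\|_F),\tag{21}$$
where $\|\cdot\|_F$ is the Frobenius norm. ∎

**Proof of Corollary 2.** Write $Z=U(nS_z)^{1/2}$, where $S_z=Z^TZ/n$ is independent of $U$. Put $Q=U^TAU$ and $L_0=ZM^{-1}$, with $M=Z^TAZ$. Then
$$(nL_0^TL_0)^{-1}=S_z^{1/2}Q^2S_z^{1/2}.\tag{22}$$
Apply Lemma 4 with $\alpha_i=a_i+x$, $x>0$, and call the corresponding root $\theta_x$. By the Borel–Cantelli lemma, almost surely,
$$\frac1k\operatorname{tr}(Q+xI_k)^{-1}=\frac1k\sum_i\frac{q_i}{1+(a_i+x)q_i}\to\frac{1-\gamma}\gamma\theta_x.$$
This limit solves (6), so it equals $\psi(x)$. As $x\to\infty$, $x\theta_x\to\gamma/(1-\gamma)$, and so $x\psi(x)\to1$. The eigenvalue distribution of $Q$ therefore converges weakly to a probability distribution $H_\gamma$, which is determined by $\psi$.

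The matrix (22) has the eigenvalues of $QS_zQ$. We use the theorem of Silverstein (1995). If a nonnegative definite population matrix is independent of the standard normal data, and its eigenvalue distribution converges almost surely to a probability distribution, then the eigenvalue distribution of the sample covariance matrix converges to the associated generalized Marchenko–Pastur law. With population matrix $Q^2$, this is the law (7).

On $\mathcal G$ we have $\|nL_0^TL_0\|_{\rm op}\le C$, so this law is concentrated on $(0,\infty)$. By (18), and (21) with $L_0$ in place of $L_w$, $k^{-1}\|nL^TL-nL_0^TL_0\|_*\to_p0$. By the Lidskii–Mirsky inequality, the average absolute difference between the ordered eigenvalues of these two matrices tends to zero in probability. They thus have the same limiting eigenvalue distribution on $(0,\infty)$, and so do their inverses. ∎
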